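# Convergence of Feasible Direction Algorithms on Analytic and Semialgebraic Programs Without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded sequences generated by the Topkis–Veinott feasible direction algorithm, in its form with a quadratic term, are shown to have finite length and to converge to a single Fritz John point. The data are assumed real analytic, or semialgebraic with locally Lipschitz gradients. No constraint qualification, convexity, second-order condition, or isolation of the Fritz John points is needed. The step parameter must be comparable in size to the value of the direction-finding problem and must pass Armijo tests on the objective and the constraints. Meyer's step rule meets these requirements when its constant is small. The proof rests on a two-variable counterpart of the Kurdyka–Łojasiewicz inequality, which pairs the objective with the smallest constraint slack. Two safeguarded methods of centers are also covered. Polynomial examples show that the step restrictions cannot simply be dropped.

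## 1. Introduction

This paper establishes convergence of the entire sequence of iterates for feasible direction algorithms whose constraints may be degenerate. Topkis and Veinott [16] proved that the accumulation points of their algorithm are Fritz John points, a conclusion that needs no constraint qualification. Meyer [13] made a version of that algorithm the leading example of his theory of monotonic algorithms, and obtained convergence to a single point when the Fritz John points are finite in number. Birge, Qi and Wei [3] obtained it for a variant under a second-order sufficiency condition. Smoothness alone does not suffice, even for unconstrained descent methods [1], [6].

For analytic and semialgebraic data, the inequality of Łojasiewicz [11] and Kurdyka [9] has since removed the isolation hypothesis for many algorithms [1], [2]. Bolte and Pauwels [5] extended this approach to methods that approximate nonlinear constraints, under qualifications of Mangasarian–Fromovitz type. Here both isolation and qualification are dispensed with. For such data, with locally Lipschitz gradients, every bounded Topkis–Veinott sequence converges under the step rule of Section 5 (Theorem 5.2). On a compact feasible set this includes Meyer's algorithm without modification, provided its step constant is below an explicit bound (Corollary 5.3).

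The usual argument bounds the distance travelled by a function of the objective gap that vanishes with the gap. No such bound holds here (Example A of the Appendix). We therefore follow the iterates in the plane whose coordinates are the objective and the smallest slack. The slack is not monotone, but its oscillations can be controlled by Green's theorem.

## 2. A Class of Algorithms

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g_j(x)\le 0\quad(j=1,\dots,m),\tag{NLP}$$

with $m\ge1$ and feasible set $F$. Throughout, the functions are differentiable on $\mathbb R^n$ with locally Lipschitz gradients. The program is *tame* if their restrictions to closed balls are definable in one o-minimal expansion of the real field [7]. It is *polynomially tame* if that structure can be taken polynomially bounded. Real analytic and semialgebraic functions, in any mixture, give polynomially tame programs, since their restrictions to balls are globally subanalytic.

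Let $h(x)=\min_j(-g_j(x))$ be the smallest slack. For $\mu=(\mu_0,\dots,\mu_m)$ in the unit simplex $\Delta$, write $\alpha=\mu_0$ and

$$\xi(x,\mu)=\alpha\nabla f(x)+\sum_{j\ge1}\mu_j\nabla g_j(x),\qquad E(x,\mu)=\sum_{j\ge1}\mu_j\bigl(-g_j(x)-h(x)\bigr)\ge0,$$

$$W(x,\mu)=-\sum_{j\ge1}\mu_jg_j(x)=(1-\alpha)h(x)+E(x,\mu).$$

A point of $F$ is a *Fritz John point* if $\xi=0$ and $W=0$ for some $\mu\in\Delta$.

We study sequences $x_{k+1}=x_k+\lambda_kd_k$ in $F$ accompanied by multipliers $\mu^k\in\Delta$. Put $w_k=h(x_k)$, and let $\alpha_k,\xi_k,E_k,W_k$ be the values at $(x_k,\mu^k)$. The sequence is *centered* if there are constants $a,b>0$ such that, for all large $k$,

$$f(x_{k+1})\le f(x_k)-\lambda_k\bigl[(1-\alpha_k)w_k+a(E_k+\|d_k\|^2)\bigr],\tag{2.1}$$

$$w_{k+1}\ge(1-\lambda_k)w_k+\lambda_k\bigl[(1-\alpha_k)w_k+a(E_k+\theta_k\|d_k\|^2)\bigr],\tag{2.2}$$

$$\|\xi_k\|\le b\theta_k\|d_k\|,\qquad \|d_k\|\le b,\qquad 0<\lambda_k\le\min\{1,b\theta_k\}.\tag{2.3}$$

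Here either $\theta_k=1$ for all $k$ (*type I*) or $\theta_k=\alpha_k+E_k$ for all $k$ (*type II*). Methods of centers will give type I, and the Topkis–Veinott algorithm type II.

Conditions (2.1) and (2.3) correspond to the sufficient decrease and relative error conditions of [2]. Condition (2.2) limits the loss of slack, although $w_k$ may still rise, fall, and tend to zero. The objective multiplier $\alpha_k$ may also tend to zero.

## 3. Basic Inequalities

The following properties of o-minimal structures will be used; see [7, Section 4].

* **(O1)** Off a finite set, a definable function of one variable is $C^1$ and monotone on each remaining interval. In a definable family the number of intervals is uniformly bounded.
* **(O2)** A definable family of non-empty sets has a definable selection.
* **(O3)** Given finitely many definable functions on a square, the square splits into finitely many definable cells on which they are $C^2$. The cells are points, vertical intervals, graphs of $C^2$ functions over open intervals, and open bands between two such graphs.
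* **(O4)** The fibers of a definable map have a uniformly bounded number of connected components.
* **(O5)** In a polynomially bounded structure, a definable function of $s\downarrow0$ is eventually zero or is asymptotic to $cs^r$ for some $c\ne0$ and real $r$.

By (O1), definable functions have one-sided limits, possibly infinite, and bounded definable functions have integrable derivatives. Moreover $s\,r(s)\to0$ as $s\downarrow0$ whenever $r$ is definable and integrable.

Let (NLP) be tame. Fix a closed ball $B$, a square $S=(0,T)^2$, and a rational $\beta\in(0,1)$. A *certificate* at $(t,w)\in S$ is any pair $(x,\mu)\in B\times\Delta$. Its *residual* is

$$\nu=\|\xi(x,\mu)\|+\Bigl(\sum_{j=0}^m\mu_j|e_j|\Bigr)^{\beta},\qquad e_0=f(x)-t,\quad e_j=g_j(x)+w\ \ (j\ge1).\tag{3.1}$$

Associate with it the vectors

$$P=\Bigl(-\xi,\ \Bigl(\frac{\mu_j|e_j|^\beta}{1-\beta}\Bigr)_{j=0}^m\Bigr),\qquad Q=\Bigl(x,\ \bigl(\operatorname{sgn}(e_j)|e_j|^{1-\beta}\bigr)_{j=0}^m\Bigr).$$

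The vector $Q$ is bounded, and $\|P\|\le\nu/(1-\beta)$ by Jensen's inequality. Along any definable curve $(t,w,x,\mu)$ we have, except at finitely many parameter values,

$$(1-\alpha)w'-\alpha t'=-\xi\cdot x'+\sum_{j=0}^m\mu_je_j'=P\cdot Q'.\tag{3.2}$$

For the second equality, split the parameter interval into pieces on which each $e_j$ vanishes identically or nowhere.

**Lemma 3.1** There are $t_*>0$ and a definable, non-increasing, integrable function $\Psi$ on $(0,t_*)$, with $s^{-1/2}\le\Psi(s)\le s^{-1}$, such that any two certificates $(x,\mu)$, $(\tilde x,\tilde\mu)$ at the same point $(t,w)$ satisfy

$$|\alpha-\tilde\alpha|\le\Psi(t)(\nu+\tilde\nu)\quad\text{if }t<t_*,\tag{3.3}$$

$$\alpha\le\Psi(t)\bigl(\nu+((1-\alpha)w)^\beta\bigr)\quad\text{if }t<t_*,\tag{3.4}$$

$$1-\alpha\le\Psi(w)(\nu+\alpha)\quad\text{if }w<t_*.\tag{3.5}$$

If the program is polynomially tame, one may take $\Psi(s)=s^{\eta-1}$ with a rational $\eta\in(0,\frac12]$.

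**Proof:** Let $r(t)$ be the supremum of

$$\min\{|\alpha-\tilde\alpha|/(\nu+\tilde\nu),\ 1/t\}$$

over all $w$ and all pairs of certificates at $(t,w)$, where $0/0=0$ and $c/0=\infty$ for $c>0$. By (O2), choose $w$ and the two certificates as definable functions of $t$ so that this minimum is at least $r(t)/2$. Write (3.2) for both certificates, with $t'=1$, and eliminate $w'$. This gives

$$\tilde\alpha-\alpha=(1-\tilde\alpha)P\cdot Q'-(1-\alpha)\tilde P\cdot\tilde Q'.$$

Hence $r\le2(\|Q'\|+\|\tilde Q'\|)/(1-\beta)$ off a finite set, so $r$ is integrable. Thus $r(t)<1/t$ for small $t$. The truncation is then inactive, and (3.3) holds with $r$ in place of $\Psi$.

The same selection argument proves (3.4). Along a definable curve parametrized by $t$ we have

$$\alpha=\frac{(1-\alpha)w^\beta}{1-\beta}\,(w^{1-\beta})'-P\cdot Q',$$

where $w^{1-\beta}$ is bounded and $(1-\alpha)w^\beta\le((1-\alpha)w)^\beta$. For (3.5), take suprema at fixed $w$. Along a curve parametrized by $w$ we have $1-\alpha=\alpha t'+P\cdot Q'$, where $t$ is bounded.

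Let $\Psi$ be $s^{-1/2}$ plus the three functions so obtained. It is definable and integrable, and tends to infinity at $0$. It therefore has the stated properties near $0$. The last assertion follows from (O5), since integrability forces an exponent greater than $-1$. ∎

Inequalities (3.4) and (3.5) are of Kurdyka–Łojasiewicz type, and selecting a worst point on each level is the method of [9] and [4]. Inequality (3.3) applies that method to pairs of points. It says that the position in the plane nearly determines the objective multiplier of any certificate with a small residual.

By a *polygon* we mean a continuous function $p$ from a compact subinterval of $(0,T)$ into $(0,T)$ that has finitely many linear pieces. The bounds below are independent of the number of pieces.

**Lemma 3.2** Let $X,Y$ be bounded definable functions on $S$. There is a constant $C$ such that, for every polygon $p$,

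$$\Bigl|\int X(t,p(t))\,\frac{d}{dt}Y(t,p(t))\,dt\Bigr|\le C.$$

(The derivative is the pointwise one, so jumps of $Y$ contribute nothing.)

**Proof:** The integrand is integrable by (O1). Decompose $S$ as in (O3). It suffices to bound the contribution of those $t$ for which $(t,p(t))$ lies in a given cell. Points and vertical intervals contribute nothing. A graph contributes at most $\sup|X|$ times the variation of $Y$ along that graph.

Now consider a band $\{t\in I,\ l_0(t)<w<l_1(t)\}$, and put $l_r=(1-r)l_0+rl_1$. By (O1), one constant $V$ bounds the variation of $Y$ along every graph $l_r$ with $0<r<1$, and along every vertical segment in the band. Moreover

$$A=\iint_{\text{band}}|X_tY_w-X_wY_t|\,dt\,dw<\infty.$$

This follows from the area formula. The map $(X,Y)$ has bounded range, a point with non-zero Jacobian is isolated in its fiber, and (O4) bounds the number of such points in any fiber.

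Fix $r\in(0,\frac12)$ and a compact interval $I'\subset I$ in the domain of $p$. Let $p_r=\max\{l_r,\min\{p,l_{1-r}\}\}$, which is continuous and piecewise $C^1$. Green's theorem on the region between $l_r$ and $p_r$ over $I'$ gives

$$\Bigl|\int_{\text{graph of }p_r}X\,dY\Bigr|\le A+3V\sup|X|.$$

Removing the parts of this graph that lie on $l_r$ or $l_{1-r}$ changes the integral by at most $2V\sup|X|$. What remains is the original integral over $\{t\in I':l_r<p<l_{1-r}\}$. Let $r\downarrow0$, let $I'$ exhaust the available interval, and apply dominated convergence. ∎

**Theorem 3.3** Let $U\subset S$ be definable, and let $(\tilde x,\tilde\mu)$ be a definable choice of a certificate at each point of $U$. Let $\kappa>0$ be definable on $U$, with $\kappa\ge\tilde\nu$. Then there is a constant $C$ such that, for every polygon $p$,

$$\Bigl|\int_{\{t:\,(t,p(t))\in U\}}\frac{\tilde\alpha-(1-\tilde\alpha)p'(t)}{\kappa}\,dt\Bigr|\le C,\tag{3.6}$$

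where $\tilde\alpha$ and $\kappa$ are evaluated at $(t,p(t))$.

**Proof:** By (3.2) the integrand equals $-(\tilde P/\kappa)\cdot\frac{d}{dt}\tilde Q$ off a finite set. Extend the bounded definable maps $\tilde P/\kappa$ and $\tilde Q$ by zero outside $U$, and apply Lemma 3.2 to each pair of components. ∎

The Kurdyka–Łojasiewicz inequality asserts that the reciprocal of the least gradient norm on a level is integrable with respect to the level. Theorem 3.3 is its replacement in the plane. The numerator in (3.6) is signed, and (3.3) will be used to control its sign. The nearest precedent known to us for bounding length by two functions jointly is the proof of Thom's gradient conjecture [10], which uses characteristic exponents and an explicit control function.

## 4. The Convergence Theorem

**Theorem 4.1** Let $\{x_k\}$ be a bounded centered sequence. Suppose that it is of type I and (NLP) is tame, or that it is of type II and (NLP) is polynomially tame. Then

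$$\sum_k\|x_{k+1}-x_k\|<\infty,$$

and in particular $\{x_k\}$ converges.

**Proof:** Discard the steps with $d_k=0$; we may assume that infinitely many remain. All indices below are large, and $c,C$ denote positive constants independent of the step. By (2.1)–(2.3), $f(x_k)$ decreases strictly and $w_k>0$. Subtract a constant from $f$ so that $t_k=f(x_k)\downarrow0$. Choose $B$ and $S$ to contain the $x_k$ and the $(t_k,w_k)$.

For a given step we omit the index from $\lambda,d,\mu,\alpha,E,\theta$, and put

$$\rho=\frac{t_k-t_{k+1}}{\lambda},\qquad\gamma=\frac{w_{k+1}-w_k}{\lambda},\qquad G=E+\theta\|d\|^2.$$

The quantities $\theta$ and $G$ are bounded. After decreasing $a$,

$$\rho\ge(1-\alpha)w_k+a(G+\|d\|^2),\qquad\gamma\ge-\alpha w_k+aG.\tag{4.1}$$

Hence, for every $\tilde\alpha\in[0,1]$,

$$\tilde\alpha\rho+(1-\tilde\alpha)\gamma\ge(\tilde\alpha-\alpha)w_k+aG.\tag{4.2}$$

Interpolate the step by

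$$x=x_k+sd,\qquad t=t_k-s\rho,\qquad w=w_k+s\gamma\qquad(0\le s\le\lambda).$$

Over finitely many consecutive steps, $(t,w)$ traces the graph of a polygon.

*Part 1: certificates along a step.* We claim that, for any fixed $\beta$, the certificate $(x,\mu)$ at $(t,w)$ satisfies

$$\nu\le C(\theta\|d\|+G^\beta),\qquad(1-\alpha)w\le C\rho.\tag{4.3}$$

By (2.3) and Lipschitz continuity, $\|\xi(x,\mu)\|\le C\theta\|d\|$ along the step. So $\ell=\alpha f+\sum_{j\ge1}\mu_jg_j$ changes by at most $CG$. Now $E(\cdot,\mu)=-\ell+\alpha f-(1-\alpha)h$, and (4.2) with $\tilde\alpha=\alpha$ gives $\alpha\rho+(1-\alpha)\gamma\ge0$. Therefore $E(x_{k+1},\mu)\le CG$.

On the step, each of $f,g_1,\dots,g_m$ differs from its linear interpolant by at most $C\lambda^2\|d\|^2\le CG$. Consequently

$$\sum_{j=0}^m\mu_j|e_j|\le\max\{E,\,E(x_{k+1},\mu)\}+CG\le CG,$$

which proves the first claim. Since $W(\cdot,\mu)=-\ell+\alpha f$, we also have

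$$(1-\alpha)w_{k+1}\le W(x_{k+1},\mu)\le W_k+CG\le C\rho.$$

Together with (4.1), this proves the second claim.

*Part 2: steps with a large objective multiplier.* Let $\Psi_0$ be given by Lemma 3.1 for $\beta=\frac12$. Applying (3.4) to $(x_k,\mu)$ at $(t_k,w_k)$, we find $c_0>0$ such that

$$\rho\ge(1-\alpha)w_k+aG\ge c_0\Psi_0(t_k)^{-2}\qquad\text{if }\alpha\ge\tfrac12.\tag{4.4}$$

If $\alpha<\frac12$, the middle expression is at least $w_k/2$. By (2.2), every step therefore satisfies

$$w_{k+1}\ge\min\{w_k/2,\ c_0\Psi_0(t_k)^{-2}\}.\tag{4.5}$$

*Part 3: a lower bound for $\theta$.* We claim that there are $w_*>0$ and an integer $N\ge0$ such that

$$\theta\ge t_k^N\qquad\text{whenever }w_k\le w_*.\tag{4.6}$$

For type I take $N=0$. For type II, (3.5) with $\beta=\frac12$ gives a rational $\eta\in(0,\frac12]$ such that

$$w_k^{1-\eta}\le C(\theta+\sqrt E)\qquad\text{if }w_k\le w_*,\tag{4.7}$$

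for a sufficiently small $w_*<1$.

Suppose that $\gamma<0$ and $w_k\le w_*$. Then $aG<\alpha w_k$, so

$$\alpha>0,\qquad E\le C\alpha w_k,\qquad\theta\le C\alpha,\qquad\|d\|^2\le Cw_k.$$

Thus (4.7) gives $w_k^{1-\eta}\le C(\alpha+w_k)$. After decreasing $w_*$, we get $w_k^{1-\eta}\le C\alpha$. Apply (3.4) with $\beta=1-\eta/2$, using $\Psi(t)\le1/t$:

$$\alpha t_k\le C\bigl(\alpha w_k^{1/2}+w_k^{1-\eta/2}\bigr)\le C\alpha w_k^{\eta/2}.$$

Fix an integer $N_1>2/\eta$. For large $k$, then, $\gamma<0$ implies $w_k\ge t_k^{N_1}$; this is also true, trivially, when $w_k>w_*$. By (4.5), $\gamma<0$ further implies $w_{k+1}\ge t_{k+1}^{N_1}/2$. On steps with $\gamma\ge0$ the ratio $w_k/t_k^{N_1}$ increases. Hence this ratio is bounded away from zero.

Finally, (4.7) gives $\theta\ge cw_k^2$ when $w_k\le w_*$. This proves (4.6) with $N=2N_1+1$.

*Part 4: the reference certificate.* From now on let

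$$\beta=\frac{2N+1}{2N+2}.$$

Let $\Psi$ be the corresponding function of Lemma 3.1, enlarged so that $\Psi\ge\Psi_0$, with $t_*<1$. For a small constant $\tau\in(0,\min\{1,c_0\})$, to be fixed below, put

$$U=\{(t,w)\in S:\ t<t_*,\ \ w\Psi(t)^2<\tau\}.$$

Define the *cost* of a certificate at a point of $U$ to be $\nu+w\Psi(t)$ for type I, and $\nu+\mu_0w\Psi(t)$ for type II. The least cost $\kappa(t,w)$ is attained, by compactness. It is positive, since (3.5) excludes $\nu=\mu_0=0$. Choose a minimizing certificate $(\tilde x,\tilde\mu)$ definably. Along each step set

$$\Omega=\frac{\tilde\alpha\rho+(1-\tilde\alpha)\gamma}{\kappa}\quad\text{if }(t,w)\in U,\qquad\Omega=0\quad\text{otherwise}.$$

By Theorem 3.3, $\int\Omega\,ds$ over any finite run of consecutive steps is bounded by one constant. The same is true of $\int\Psi(t)\rho\,ds=\int\Psi(t)\,|dt|$. It therefore suffices to prove, at every point of every late step,

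$$c\|d\|\le\Omega+C\Psi\rho,\qquad\Psi=\Psi(t).\tag{4.8}$$

*Part 5: proof of (4.8).* Note that $\Psi\ge\Psi_0(t_k)$.

Suppose first that $(t,w)\notin U$. Then $\rho\ge c\Psi^{-2}$, by (4.4) if $\alpha\ge\frac12$ and by (4.3) otherwise. Thus $\|d\|\le C\sqrt\rho\le C\Psi\rho$.

Now let $(t,w)\in U$. Since $w\ge\min\{w_k,w_{k+1}\}$ and $\tau<c_0$, (4.5) gives $w_k\le2w\le2t$. So (4.6) applies, and

$$\theta\ge t^N\ge\Psi^{-2N}.$$

Also $w\le C\rho$, by (4.4) if $\alpha\ge\frac12$ and by (4.3) otherwise. Put

$$r=\max\{\|d\|,\ G^\beta/\theta,\ w\Psi\}.$$

By (4.3) the certificate $(x,\mu)$ has cost at most $C\theta r$. Minimality and (3.3) give

$$\kappa\le C_1\theta r,\qquad|\alpha-\tilde\alpha|\le C_1\theta r\Psi,\tag{4.9}$$

with $C_1$ independent of $\tau$. By (4.2),

$$\kappa\Omega\ge aG-2C_1\theta r\,w\Psi.\tag{4.10}$$

Let $R=\max\{1,4C_1/a\}$, and require $\tau\le1/R$. There are two cases.

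(a) Suppose $r\le Rw\Psi$. Then $\|d\|\le C\Psi\rho$. We claim that $\kappa\ge\theta r/(2R)$. For type I this follows from $\kappa\ge w\Psi$. For type II, use (4.9) and $E\le CG^\beta\le C\theta r$ to obtain

$$\theta-\tilde\alpha\le E+|\alpha-\tilde\alpha|\le C_2\theta r\Psi\le C_2R\tau\theta,$$

with $C_2$ independent of $\tau$. Fix $\tau$ so that also $C_2R\tau\le\frac12$. Then $\kappa\ge\tilde\alpha w\Psi\ge\theta r/(2R)$, as claimed. Now (4.10) gives $\Omega\ge-4RC_1w\Psi\ge-C\Psi\rho$, and (4.8) follows.

(b) Suppose $r>Rw\Psi$, and put $r_1=\min\{r,1/\Psi\}$. Then $r_1\ge Rw\Psi$, because $R\tau\le1$. We claim that

$$G\ge\theta rr_1.$$

This is clear if $r=\|d\|$. Otherwise $G^\beta=\theta r\ge\Psi^{-2N}r\ge r_1^{2N+1}$. By the choice of $\beta$ we get $G^{1-\beta}\ge r_1$, which proves the claim.

Now (4.10) gives $\kappa\Omega\ge a\theta rr_1/2$, so $\Omega\ge cr_1>0$ by (4.9). If $\|d\|\le1/\Psi$, then $\|d\|\le r_1\le C\Omega$. If $\|d\|>1/\Psi$, then $\|d\|\le\Psi\|d\|^2\le C\Psi\rho$. In both cases (4.8) holds. ∎

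## 5. Feasible Direction Algorithms and Methods of Centers

We take the Topkis–Veinott direction in the form used in [13]. Let $H_k$ be arbitrary symmetric matrices with eigenvalues in a fixed interval $[M_1,M_2]$, where $M_1>0$. Fix $\varepsilon>0$, and let $J_k$ be any set of indices containing all $j$ with $g_j(x_k)\ge-\varepsilon$. This allows both the full set of constraints and Mangasarian's $\varepsilon$-active set [12]. At $x_k\in F$, let $(d_k,\delta_k)$ solve

$$\min\ \delta\quad\text{s.t.}\quad\nabla f(x_k)\cdot d+\tfrac12d\cdot H_kd\le\delta,\qquad g_j(x_k)+\nabla g_j(x_k)\cdot d\le\delta\ \ (j\in J_k).\tag{5.1}$$

This convex problem is strictly feasible. It therefore has multipliers $\mu^k\in\Delta$, zero for the omitted constraints, and they satisfy

$$\xi_k=-\alpha_kH_kd_k,\qquad-\delta_k=W_k+\tfrac12\alpha_k\,d_k\cdot H_kd_k.\tag{5.2}$$

If $\delta_k=0$, then $x_k$ is a Fritz John point and the algorithm stays there. Otherwise, for fixed $0<K'\le K$ and $\sigma\in(0,1)$, take any feasible $x_{k+1}=x_k+\lambda_kd_k$ with

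$$K'|\delta_k|\le\lambda_k\le\min\{1,K|\delta_k|\},\tag{5.3}$$

$$f(x_{k+1})\le f(x_k)+\sigma\lambda_k\delta_k,\qquad g_j(x_{k+1})\le(1-\lambda_k)g_j(x_k)+\sigma\lambda_k\delta_k\ \ (j\in J_k).\tag{5.4}$$

Such steps can be found without knowing any problem constants. Along a bounded run, let $D>0$ bound $2\|\nabla f(x_k)\|/M_1$. The first row of (5.1) gives $\|d_k\|\le D$ and $|\delta_k|\le M_1D^2/8$. Let $L\ge M_1$ be a Lipschitz constant for the gradients on a ball containing all points within distance $D$ of the iterates. For $0\le\lambda\le1$ and $j\in J_k$,

$$\begin{aligned}f(x_k+\lambda d_k)&\le f(x_k)+\lambda\bigl(\delta_k-\tfrac12d_k\cdot H_kd_k\bigr)+\tfrac12L\lambda^2\|d_k\|^2,\\ g_j(x_k+\lambda d_k)&\le(1-\lambda)g_j(x_k)+\lambda\delta_k+\tfrac12L\lambda^2\|d_k\|^2.\end{aligned}\tag{5.5}$$

So (5.4) holds once $\lambda\le2(1-\sigma)|\delta_k|/(LD^2)$. The omitted constraints remain satisfied once $\lambda$ is below a positive constant. Repeated halving from $\min\{1,K|\delta_k|\}$ therefore yields (5.3) for some $K'>0$.

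The reason the cap in (5.3) works at degenerate points is the following lemma.

**Lemma 5.1** Let (NLP) be tame, let $B$ be a closed ball, and let $C,\zeta>0$. Suppose $x\in B\cap F$ and $\mu\in\Delta$ satisfy $\|\sum_{j\ge1}\mu_j\nabla g_j(x)\|\le C\alpha$. If $h(x)$ is below a positive threshold independent of $(x,\mu)$, then

$$h(x)\le\zeta\bigl(\alpha+E(x,\mu)\bigr).$$

**Proof:** Otherwise the values $s=h(x)$ at which the conclusion fails form a definable set of positive numbers accumulating at $0$, and so contain an interval $(0,s_0)$. By (O2) there is a definable curve $(x(s),\mu(s))$ satisfying the hypotheses, with $h(x(s))=s$ and $\alpha+E=O(s)$.

Put $y_j(s)=-g_j(x(s))\ge s$, and let $I$ be the set of $j$ with $y_j(s)\to0$. For the other constraints, $\mu_j(y_j-s)\le E$ gives $\mu_j=O(s)$. Hence $\sum_{j\in I}\mu_j\to1$ and $\sum_{j\in I}\mu_j\nabla g_j=O(s)$. It follows that

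$$\sum_{j\in I}\mu_jy_j'=O(s\|x'(s)\|)\to0.$$

But for $j\in I$ the derivative $y_j'$ has a limit, and that limit lies in $[1,\infty]$ because $y_j(s)\ge s$ and $y_j(0+)=0$. This is a contradiction. ∎

**Theorem 5.2** Let (NLP) be polynomially tame. Every bounded sequence generated by (5.1), (5.3) and (5.4) has finite length and converges to a Fritz John point.

**Proof:** Assume $\delta_k<0$ for all $k$. By (5.3) and (5.4), $\sum\delta_k^2<\infty$. Thus $\delta_k$, $\lambda_k$, $W_k$ and $\xi_k$ all tend to zero, the last two by (5.2). Every accumulation point is therefore a Fritz John point.

Append the constant constraint $-\varepsilon/2\le0$, with multiplier zero. This preserves $F$, $W_k$ and (5.2), and ensures $w_k\le\varepsilon/2$. We show that the sequence is centered of type II for the enlarged program, so that Theorem 4.1 applies.

With $\theta_k=\alpha_k+E_k$, we first have

$$(1-\alpha_k)w_k=o(\theta_k).\tag{5.6}$$

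On steps with $\alpha_k\ge\frac12$ this follows from $W_k\to0$. On the other steps $w_k\le2W_k\to0$, and Lemma 5.1 applies by (5.2).

Now (5.2) and (5.6) give $|\delta_k|\le C\theta_k$, and (2.3) follows. Since $\lambda_k\to0$, the first line of (5.5) gives (2.1).

It remains to verify (2.2). Put

$$G_k=E_k+\theta_k\|d_k\|^2,\qquad q_k=E_k+\tfrac12\alpha_k\,d_k\cdot H_kd_k.$$

Since $d_k$ is bounded, $q_k\ge cG_k$. For $j\in J_k$, (5.3)–(5.5) give

$$-g_j(x_{k+1})\ge(1-\lambda_k)w_k+\lambda_k\sigma_k|\delta_k|,\qquad\sigma_k=\max\{\sigma,\ 1-\tfrac12LK\|d_k\|^2\}.$$

Since $|\delta_k|=(1-\alpha_k)w_k+q_k$,

$$\sigma_k|\delta_k|\ge(1-\alpha_k)w_k+\sigma q_k-\tfrac12LK(1-\alpha_k)w_k\|d_k\|^2.$$

By (5.6) the last term is $o(G_k)$. So the slacks with $j\in J_k$ are bounded below by the right side of (2.2), for a suitable $a>0$. For large $k$, every other slack at $x_{k+1}$ is at least $\varepsilon/2$. This is also at least the right side of (2.2), whose bracket tends to zero. ∎

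Meyer's rule does not test the constraints as in (5.4). It considers the feasible steps with $0\le\lambda\le K|\delta_k|$, together with the ratio of the actual decrease in $f$ to the linearly predicted decrease. For a fixed $\varrho\in(0,\frac12]$, it takes either a step with ratio in $[\varrho,1-\varrho]$ or the largest step with ratio at least $\varrho$. (The cap is printed as $K\delta^*$ in [13]; since $\delta^*\le0$, we read it with an absolute value.)

**Corollary 5.3** Let (NLP) be polynomially tame with $F$ compact, and let $D$ and $L$ be chosen as above for the whole of $F$. If $K\le1/(LD^2)$, then Meyer's algorithm converges, with finite length, to a Fritz John point. This holds for every feasible starting point and every admissible choice of the $H_k$ and $J_k$.

**Proof:** We have $K|\delta_k|\le\frac18$. By (5.5), every $\lambda\in(0,K|\delta_k|]$ satisfies (5.4) with $\sigma=\frac12$, and its ratio is at least

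$$1-\frac{L\lambda D^2}{2|\delta_k|}\ge\frac12.$$

Such a step is feasible if it is also below a fixed constant $\bar\lambda>0$ that protects the omitted constraints. So the largest permitted step is at least $\min\{K|\delta_k|,\bar\lambda\}$. A step with ratio at most $1-\varrho$ is at least $2\varrho|\delta_k|/(LD^2)$. Thus (5.3) holds, and Theorem 5.2 applies. ∎

For these programs and these $K$, the finiteness hypothesis in [13] is therefore unnecessary. The limit need not be a Kuhn–Tucker point, since without a qualification there may be none. We do not settle whether Meyer's unmodified rule converges for larger $K$, or whether Theorem 5.2 holds for all tame programs.

Two methods of centers give sequences of type I.

*The linearized method.* Following Pironneau and Polak [14], with a variable metric, let $d_k$ minimize

$$\max\{\nabla f(x_k)\cdot d,\ \max_j(g_j(x_k)+\nabla g_j(x_k)\cdot d)\}+\tfrac12d\cdot H_kd,\tag{5.7}$$

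and let $\Theta_k$ be the minimum value. We take for $\lambda_k$ the largest of $1,\frac12,\frac14,\dots$ such that

$$f(x_{k+1})\le f(x_k)+\lambda_k\Theta_k,\qquad g_j(x_{k+1})\le(1-\lambda_k)g_j(x_k)+\lambda_k\Theta_k\ \ \text{for all }j.\tag{5.8}$$

This test is stricter than the customary one. Example B of the Appendix shows why.

*The proximal method.* This is a regularized form of Huard's method [8]. Assume that $F$ is compact, let $L$ be a Lipschitz constant for the gradients on a ball containing $F$, and fix $M>L/2$. Let $x_{k+1}$ minimize

$$\max\{f(y)-f(x_k),\ \max_jg_j(y)\}+\tfrac12M\|y-x_k\|^2.$$

**Corollary 5.4** If (NLP) is tame, every bounded sequence generated from a feasible point by either of these two methods has finite length and converges to a Fritz John point.

**Proof:** The multipliers of (5.7) satisfy $\xi_k=-H_kd_k$ and $\Theta_k=-W_k-\frac12d_k\cdot H_kd_k$. So (5.8) gives (2.1)–(2.3) with $\theta_k=1$. Taylor's estimate shows that (5.8) holds whenever $\lambda_k\le\min\{1,M_1/L\}$, where $L$ is a Lipschitz constant on a ball containing the trial points. Hence the $\lambda_k$ are bounded away from zero.

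In the proximal method, comparison with $y=x_k$ shows that $x_{k+1}\in F$. Put $\lambda_k=1$ and $d_k=x_{k+1}-x_k$. There is $\mu^k\in\Delta$, supported on the terms attaining the maximum at $x_{k+1}$, with $\xi(x_{k+1},\mu^k)=-Md_k$. Thus $\|\xi_k\|\le(M+L)\|d_k\|$. By Taylor's estimate about $x_{k+1}$, that maximum is at most $-W_k-(M-L/2)\|d_k\|^2$. Again (2.1)–(2.3) hold with $\theta_k=1$.

In both cases Theorem 4.1 applies, and (2.1) gives $W_k\to0$ and $d_k\to0$. Hence $\xi_k\to0$, and the limit is a Fritz John point. ∎

## Appendix

**Example A.** Minimize $u$ subject to

$$-u^3(2-v^2)\le0,\qquad v-1\le0,\qquad-v-1\le0,\qquad u-1\le0.$$

Here $F=[0,1]\times[-1,1]$. The Fritz John points are exactly the points with $u=0$, and all of them are optimal. Use (5.1) with $H_k=I$ and all the constraints.

Let $u>0$ be small and $\frac12\le|v|\le1$. Put $c=2-v^2$ and $p=-2uv/(3c)$, so that $\nabla g_1=-3u^2c\,(1,p)$. For $d=(r-1,rp)$ with $r>0$, the vector $\nabla f+d$ is a positive multiple of $-\nabla g_1$. The left sides of the first two rows of (5.1) are

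$$\tfrac12\bigl(r^2(1+p^2)-1\bigr)\qquad\text{and}\qquad-u^3c-3u^2c\bigl(r(1+p^2)-1\bigr).$$

They agree at a value $r=(1+p^2)^{-1/2}+O(u^3)$, where their common value is $O(u^3)$ and the other rows are slack. The solution of (5.1) is therefore

$$d=\bigl(-\tfrac12p^2+O(u^3),\ p+O(u^3)\bigr).$$

Start at $(u_0,1)$ with $u_0$ small, and use the steps of Theorem 5.2. While $v\ge\frac12$, the coordinate $v$ decreases and $|\Delta u|\le\frac12u_0|\Delta v|$. Since $u_k\to0$, the iterates must reach $v<\frac12$. They thus travel a distance of at least $\frac12$, however small the initial objective gap $u_0$ is.

Now suppose instead that $f$ is minimized exactly over the feasible part of each ray. At $v=\pm1$ we have $p=\mp2u/3$, so $(u,\pm1)$ is followed by $(u/3+O(u^2),\mp1)$. The iterates have the two accumulation points $(0,\pm1)$. Some restriction on the steps in Theorem 5.2 is therefore necessary.

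**Example B.** The customary test for the direction (5.7) (see [15]), with Armijo parameter $\frac12$, is

$$\max\{f(x_{k+1})-f(x_k),\ \max_jg_j(x_{k+1})\}\le\tfrac12\lambda_k\Theta_k.\tag{A.1}$$

We show that with a variable metric it does not ensure convergence. In the variables $(u,z,v)$, minimize $u$ subject to $z^2-u^3\le0$. Suppose $u>0$ is small and $|z|=\frac12u^{3/2}$. Define $u^+\in(0,u)$ and $z^+$ by

$$(1+3u^2)(u-u^+)=\tfrac54u^3+\tfrac12(uu^+)^{3/2},\qquad z^+=-\tfrac12\operatorname{sgn}(z)(u^+)^{3/2}.$$

Then $u^+=u-(\frac74+o(1))u^3$. Put

$$\alpha=\frac{3u^2+u-u^+}{1+3u^2},\qquad p=\frac{1+(u^+/u)^{3/2}}{2(1-\alpha)},\qquad H^{-1}=\begin{pmatrix}1&0&0\\0&p&q\\0&q&1\end{pmatrix},\quad q=\pm\tfrac12.$$

As $u\to0$ we have $\alpha\to0$ and $p\to1$, so these matrices are admissible. With $\mu=(\alpha,1-\alpha)$, the direction

$$d=-H^{-1}\xi=\bigl(u^+-u,\ z^+-z,\ -2(1-\alpha)qz\bigr)$$

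makes the two terms of the maximum in (5.7) equal. It is therefore optimal, and $\Theta=-(\frac54+o(1))u^3$. For the unit step the left side of (A.1) is $-(\frac34+o(1))u^3$, so that step is accepted.

Repeating the construction gives $u_k\sim(7k/2)^{-1/2}$. The changes in $v$ are then of order $k^{-3/4}$, which is not summable, and their signs can be chosen through $q$. So $v_k$ can be made to sweep back and forth across $[0,1]$ forever. The iterates are bounded and satisfy (2.1) and (2.3) with $\theta_k=1$, yet their accumulation points fill a segment. Hence (2.2) cannot be omitted from Theorem 4.1.
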